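# A Short Proof of Minimax Optimality for Fixed-Budget Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Yang and Tan that the algorithm OD-LinBAI is minimax optimal, up to constants in the exponent, for fixed-budget best arm identification in linear bandits. We give short, self-contained proofs of both halves. For the upper bound, each active arm receives an exponential weight of mean at most one, and the AM–GM inequality shows that the total weight is large whenever the best arm is eliminated. This replaces the truncation and counting argument inherited from Sequential Halving. It gives the same exponent and lowers the prefactor from $4K/d+3\log_2 d$ to $2K/d+2\log_2 d$. For the lower bound, the Cauchy–Schwarz and Jensen inequalities provide the change of measure, and the original restrictions on the budget and the hardness are no longer needed.

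## 1 Introduction

In a stochastic bandit problem, an agent learns about $K$ arms by pulling them one at a time and observing noisy rewards. In *fixed-budget best arm identification*, it has $T$ pulls and must then name the arm with the largest mean. In *linear* bandits, the means are an unknown linear function of known vectors in $\mathbb R^d$, so one expects the difficulty to be governed by $d$ rather than $K$.

Yang and Tan [1] confirmed this. They showed that their algorithm OD-LinBAI errs with probability at most

$$
\Big(\frac{4K}{d}+3\log_2 d\Big)\exp\Big(-\frac{m}{32H_{2,\mathrm{lin}}}\Big), \tag{1}
$$

where $m$ is about $T/\log_2 d$ and $H_{2,\mathrm{lin}}$ is determined by the $d$ best arms. They also gave a matching minimax lower bound. This paper simplifies the proofs, keeping the algorithm and the model unchanged.

**Main contributions.**

(i) We prove (1), with a smaller prefactor, by applying Markov's inequality to one sum of exponential weights per phase (Theorem 2). The proof uses no pairwise tail bound, no auxiliary set of bad arms and no estimate of ratios of rounded differences.

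(ii) We prove the minimax lower bound directly, for every budget and every hardness level (Theorem 3). In [1] it is deduced from a theorem of Carpentier and Locatelli [2]. Our proof uses neither that theorem, nor a concentration event, nor the Kullback–Leibler divergence.

**Related work.** The analysis in [1] adapts that of Sequential Halving by Karnin, Koren and Somekh [3], which sets aside the top quarter of the active arms and counts how many of the others beat the best arm. Azizi, Kveton and Ghavamzadeh [4] analyze a related algorithm in terms of the smallest gap alone. Yavas and Tan [5] improve the exponent for a variant of OD-LinBAI, at the cost of a prefactor larger than $K$. Section 4.2 compares these analyses with ours.

Our tools are classical. Bounding selected exponentials by the sum of all of them is the textbook route to the subgaussian maximal inequality [6, Section 2.5]. Nonnegative variables of mean at most one are known as e-values, and averaging them under arbitrary dependence is studied by Vovk and Wang [7]. We have not seen gap-dependent weights and AM–GM used in place of the truncation in [3].

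For the lower bound, the hard instances and the harmonic-sum argument are due to Carpentier and Locatelli [2], and the Gaussian form of the instances appears in Degenne [8]. Asymptotic versions of the bound have shorter information-theoretic proofs, given in [8] and by Barrier, Garivier and Stoltz [9, Appendix E.1]. Li, Nguyen and Jun [10, Appendix D.1] give a self-contained Gaussian bound of the form $\frac14\exp(-2T/H)$. Our simplification concerns the change-of-measure step, for which we adapt the familiar second-moment comparison of two measures.

## 2 Problem setup and preliminaries

**Best arm identification in linear bandits.** An instance has known arm vectors $a(1),\dots,a(K)$ spanning $\mathbb R^d$, with $d\ge2$, and an unknown parameter $\theta^*\in\mathbb R^d$. Arm $i$ has mean $p(i)=\langle\theta^*,a(i)\rangle$. Pulling arm $A_t$ at time $t$ returns $X_t=p(A_t)+\eta_t$. The noises are independent and $1$-subgaussian, meaning that $\mathbb E\,e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. After at most $T$ pulls, the agent outputs an arm $i_{\mathrm{out}}$.

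The best arm is assumed unique. For the analysis we number the arms so that $p(1)>p(2)\ge\dots\ge p(K)$; the agent does not know this order. Put $\Delta_i=p(1)-p(i)$ for $i\ge2$, put $\Delta_1=\Delta_2$, and define

$$
H_{1,\mathrm{lin}}=\sum_{i=1}^d\frac1{\Delta_i^{2}},\qquad H_{2,\mathrm{lin}}=\max_{2\le i\le d}\frac{i}{\Delta_i^2}.
$$

Since the gaps are nondecreasing, $H_{2,\mathrm{lin}}\le H_{1,\mathrm{lin}}$. For given $K$ and $d$, let $\mathcal E(h)$ be the class of instances with $H_{1,\mathrm{lin}}\le h$.

**Least squares estimators.** Write $\|b\|_M^2=b^\top Mb$. Consider a sequence of pulls fixed in advance for which $V=\sum_t a(A_t)a(A_t)^\top$ is invertible, and let $\hat\theta=V^{-1}\sum_t a(A_t)X_t$.

**Proposition 1.** *For every $b\in\mathbb R^d$, we have $\mathbb E\exp\langle\hat\theta-\theta^*,b\rangle\le\exp\big(\|b\|_{V^{-1}}^2/2\big)$.*

*Proof.* We have $\langle\hat\theta-\theta^*,b\rangle=\sum_t c_t\eta_t$ with $c_t=b^\top V^{-1}a(A_t)$, and $\sum_t c_t^2=b^\top V^{-1}b$. Multiply the subgaussian bounds. ∎

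**G-optimal design.** A design is a probability distribution $\pi$ on the arms. Let

$$
V(\pi)=\sum_i\pi(i)a(i)a(i)^\top,\qquad g(\pi)=\max_i\|a(i)\|^2_{V(\pi)^{-1}},
$$

with $g(\pi)=\infty$ if $V(\pi)$ is singular. A minimiser of $g$ is called G-optimal.

**Theorem 1** (Kiefer and Wolfowitz [11]). *For a finite family of vectors spanning $\mathbb R^d$, the minimum of $g$ is $d$, and some minimiser is supported on at most $d(d+1)/2$ vectors.*

The standard proof is recalled in Appendix A.

## 3 Algorithm

We restate OD-LinBAI [1, Algorithm 1]. Let $R=\lceil\log_2 d\rceil$, let $n_r=\lceil d/2^r\rceil$ for $0\le r\le R$, and let

$$
m=\frac1R\Big(T-\min\Big\{K,\frac{d(d+1)}2\Big\}-\sum_{r=1}^{R-1}n_r\Big). \tag{2}
$$

We assume $m>0$, since otherwise (1) exceeds one. Start from $\mathcal A_0=[K]$. Phase $r=1,\dots,R$ has four steps.

1. Express the vectors of the arms in $\mathcal A_{r-1}$ in an orthonormal basis of their span. Call the resulting vectors $a_r(i)\in\mathbb R^{d_r}$.
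2. Compute a G-optimal design $\pi_r$ for these vectors, with support of size at most $d(d+1)/2$ if $r=1$. Pull each $i\in\mathcal A_{r-1}$ exactly $\lceil m\pi_r(i)\rceil$ times.
3. From these pulls alone, form the matrix $V_r$, the least squares estimator $\hat\theta_r$ and the estimates $\hat p_r(i)=\langle\hat\theta_r,a_r(i)\rangle$.
4. Keep as $\mathcal A_r$ the $n_r$ arms of $\mathcal A_{r-1}$ with the largest estimates, breaking ties arbitrarily.

Since $n_R=1$, a single arm remains, and it is the output. (The case $d_r=0$ can occur only after the best arm has been eliminated. In that case, make no pulls and keep any $n_r$ arms.)

Phase $r$ uses at most $m+|\operatorname{Supp}\pi_r|$ pulls, so by (2) the total is at most $T$. Step 1 preserves the model: if $\theta_r^*$ is the orthogonal projection of $\theta^*$ onto the span, written in the chosen basis, then $p(i)=\langle\theta_r^*,a_r(i)\rangle$ for $i\in\mathcal A_{r-1}$.

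Finally, $d_1=d=n_0$, and $d_r\le|\mathcal A_{r-1}|=n_{r-1}$ for $r\ge2$. Hence in every phase

$$
d_r\le n_{r-1}\le 2n_r\qquad\text{and}\qquad n_r+1\le d. \tag{3}
$$

## 4 Main results

### 4.1 Upper bound

The following theorem implies (1), which is [1, Theorem 2]. It is proved in Appendix B.

**Theorem 2.** *On every linear bandit instance, the output of OD-LinBAI satisfies*

$$
\Pr[i_{\mathrm{out}}\ne1]\le\Big(\frac{2K}{d}+2\log_2d\Big)\exp\Big(-\frac{m}{32H_{2,\mathrm{lin}}}\Big).
$$

The idea is that if $n$ arms displace the best arm, their squared gaps average at least $n/(2H_{2,\mathrm{lin}})$, simply because they are distinct arms. With exponential weights, this average is all that matters. Arms with small gaps therefore need no separate treatment.

### 4.2 Comparisons to other proofs

**Comparisons to Yang and Tan [1] and Karnin et al. [3].** The proof in [1] first derives a tail bound for the event that a given arm beats the best arm. This bound is weak for small gaps, so the proof removes the $\lceil d/2^{r+1}\rceil$ best active arms. It then counts the remaining arms that beat the best arm and applies Markov's inequality to the count. It finishes by estimating

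$$
\frac{|\mathcal A_{r-1}|-\lceil d/2^{r+1}\rceil}{\lceil d/2^{r}\rceil-\lceil d/2^{r+1}\rceil+1}
$$

separately for $r=1$ and $r>1$.

We retain from [1] the variance bound given by the design and the union bound over phases. Everything between these two steps is replaced by the chain (4) in Appendix B and one use of Markov's inequality. There is no cutoff to choose, and the prefactor of a phase is just $|\mathcal A_{r-1}|/|\mathcal A_r|$.

**Comparisons to Azizi et al. [4] and Yavas and Tan [5].** There are two easy ways to avoid the cutoff, but neither proves (1).

(i) Bounding every gap below by $\Delta_2$, as in [4], replaces $H_{2,\mathrm{lin}}$ by $d/\Delta_2^2$. This can be larger by a factor of $d/2$.

(ii) A union bound over the arms doubles the exponent but gives a prefactor of order $K$, which is the form of [5, Theorem 2]. For $K=d$, such a bound is vacuous until $m/H_{2,\mathrm{lin}}$ has order $\log d$. The bound (1) needs only order $\log\log d$.

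### 4.3 Lower bound

Write $\operatorname{err}_\Pi(\nu)$ for the probability that an algorithm $\Pi$ with budget $T$ fails to output the best arm of the instance $\nu$.

**Theorem 3.** *Let $K\ge d\ge2$, $T\ge1$ and $h>0$. For every algorithm $\Pi$ there are $\nu,\nu'\in\mathcal E(h)$ such that*

$$
\operatorname{err}_\Pi(\nu)\ge\frac14\exp\Big(-\frac{12T}{h}\Big)
\qquad\text{and}\qquad
\operatorname{err}_\Pi(\nu')\ge\frac14\exp\Big(-\frac{18T}{H_{1,\mathrm{lin}}(\nu')\log_2d}\Big).
$$

The proof is in Appendix C. This theorem implies [1, Theorem 3], which has the constants $1/6$, $240$ and $2700$ in place of $1/4$, $12$ and $18$. That result also assumes $T\ge h^2\log(6Td)/900$ and, for the second inequality, $h\ge15d^2$. Our instances have standard Gaussian noise, which the model of [1] allows. We do not reprove the version for rewards in $[0,1]$ found in [2].

The proof in [2] intersects the output event with a concentration event for empirical divergences and an event controlling the number of pulls. The proofs in [8, 9] use the chain rule and data processing for the Kullback–Leibler divergence. Lemma 1 in Appendix C does this work with two elementary inequalities.

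Together, Theorems 2 and 3 give minimax optimality. If $T\ge d^2+5d$, then (2) gives $m\ge T/(4\log_2d)$. The exponential factor in Theorem 2 is then at most $\exp\big(-T/(128H_{1,\mathrm{lin}}\log_2d)\big)$ on every instance, which matches Theorem 3 up to the constant in the exponent.

## 5 Conclusions and Future Work

Both halves of the minimax optimality of OD-LinBAI follow from elementary inequalities applied to exponential variables of mean at most one. The resulting statements are slightly stronger than the original ones. We have not determined the sharp constant in the exponent. It would also be natural to try the same weights on other halving algorithms whose analyses set aside a fraction of the arms.

## References

[1] J. Yang and V. Y. F. Tan. Minimax optimal fixed-budget best arm identification in linear bandits. *NeurIPS*, 2022. arXiv:2105.13017.

[2] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016. arXiv:1605.09004.

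[3] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[4] M. J. Azizi, B. Kveton and M. Ghavamzadeh. Fixed-budget best-arm identification in structured bandits. arXiv:2106.04763.

[5] R. C. Yavas and V. Y. F. Tan. Fixed-budget best-arm identification in sparse linear bandits. arXiv:2311.00481.

[6] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] V. Vovk and R. Wang. E-values: calibration, combination and applications. *Annals of Statistics*, 49, 2021.

[8] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023. arXiv:2303.09468.

[9] A. Barrier, A. Garivier and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. arXiv:2210.00895.

[10] Y. Li, T. Nguyen and K.-S. Jun. $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324.

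[11] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

## Appendix A. Proof of Theorem 1

Let $\pi$ maximise $\det V(\pi)$ over the simplex, and put $V=V(\pi)$. This matrix is invertible because the vectors span $\mathbb R^d$. For each $i$, the function $s\mapsto\log\det\big((1-s)V+s\,a(i)a(i)^\top\big)$ has derivative $\|a(i)\|_{V^{-1}}^2-d$ at $s=0$. By maximality this is nonpositive, so $g(\pi)\le d$.

Every design $\pi'$ with $V(\pi')$ invertible satisfies $\sum_i\pi'(i)\|a(i)\|^2_{V(\pi')^{-1}}=\operatorname{tr}I=d$. Hence $\min g=d$, and $\|a(i)\|_{V^{-1}}^2=d$ on the support of $\pi$.

The matrices $a(i)a(i)^\top$ with $i$ in the support thus lie in the affine space of symmetric matrices $M$ with $\operatorname{tr}(V^{-1}M)=d$. This space has dimension $d(d+1)/2-1$. By Carathéodory's theorem, $V$ is a convex combination of at most $d(d+1)/2$ of these matrices. ∎

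## Appendix B. Proof of Theorem 2

Fix a phase $r$ and condition on any history of the earlier phases with $1\in\mathcal A_{r-1}$. The pulls of phase $r$ are then fixed. Write $H=H_{2,\mathrm{lin}}$, $n=n_r$ and $v=8n/m$.

Since $V_r\succeq mV(\pi_r)$, Theorem 1 and (3) give $\|a_r(i)\|^2_{V_r^{-1}}\le d_r/m\le v/4$ for every $i\in\mathcal A_{r-1}$. By the triangle inequality, $\|a_r(i)-a_r(1)\|^2_{V_r^{-1}}\le v$. For $i\in\mathcal A_{r-1}\setminus\{1\}$, define

$$
Z_i=\langle\hat\theta_r-\theta_r^*,\,a_r(i)-a_r(1)\rangle=\hat p_r(i)-\hat p_r(1)+\Delta_i,
\qquad
W_i=\exp\Big(\frac{\Delta_iZ_i}{v}-\frac{\Delta_i^2}{2v}\Big).
$$

Proposition 1 with $b=(\Delta_i/v)(a_r(i)-a_r(1))$ gives $\mathbb E\,W_i\le1$. So the total weight $W=\sum_iW_i$ has mean at most $|\mathcal A_{r-1}|$.

Suppose that $1\notin\mathcal A_r$. Then each of the $n$ arms $i\in\mathcal A_r$ has $\hat p_r(i)\ge\hat p_r(1)$, that is, $Z_i\ge\Delta_i$. Therefore

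$$
W\;\ge\;\sum_{i\in\mathcal A_r}e^{\Delta_i^2/(2v)}\;\ge\;\sum_{j=2}^{n+1}e^{j/(2vH)}\;\ge\;n\,e^{n/(4vH)}\;=\;n\,e^{m/(32H)}. \tag{4}
$$

The second inequality holds because the $n$ smallest gaps of suboptimal arms are $\Delta_2,\dots,\Delta_{n+1}$, and $\Delta_j^2\ge j/H$ for $2\le j\le n+1\le d$. The third is AM–GM, since the average of $2,\dots,n+1$ exceeds $n/2$.

By Markov's inequality, phase $r$ eliminates the best arm with probability at most

$$
\frac{|\mathcal A_{r-1}|}{n_r}\,e^{-m/(32H)}.
$$

The ratio is at most $2K/d$ in the first phase, and at most $2$ in each of the other $R-1<\log_2d$ phases. Summing over the phases proves the theorem. ∎

**Remark 1.** The same chain gives a sharper bound. With $x=m/(16H)$, the second sum in (4) equals $\sum_{j=2}^{n+1}e^{xj/n}$, which is at least $n\int_0^1e^{xu}\,du$. Hence

$$
\Pr[i_{\mathrm{out}}\ne1]\le\Big(\frac{2K}{d}+2\log_2d\Big)\frac{x}{e^x-1}.
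$$

As $T\to\infty$, this has the doubled exponential rate of [5, Theorem 2].

**Remark 2.** If the designs satisfy only $g(\pi_r)\le\kappa d_r$, take $v=8\kappa n/m$. The proof is unchanged, holds for any $m>0$, and gives $32\kappa$ in place of $32$. The choices $\kappa=1+\epsilon$ and $\kappa=2$ recover the error bounds of [1, Theorems 4 and 5].

## Appendix C. Proof of Theorem 3

Run any algorithm, possibly randomised, on a bandit with standard Gaussian noise. Let $P$ be the law of its pulls, rewards and output. Fix an arm $k$ and let $N_k$ be the number of times it is pulled. Let $P^s$ be the corresponding law when the mean of arm $k$ alone is shifted by $s\in\mathbb R$.

**Lemma 1.** *For every event $E$ with $P(E)>0$,*

$$
P^s(E)\ge P(E)^2\exp\big(-s^2\,\mathbb E_P[N_k\mid E]\big).
$$

*Proof.* Let $S=\sum_{t:A_t=k}(X_t-p(k))$, where $p(k)$ is the unshifted mean. In the likelihood ratio $L_s=dP^s/dP$, the factors from the algorithm and from the other arms cancel, leaving $L_s=\exp(sS-s^2N_k/2)$. Thus $L_sL_{-s}=e^{-s^2N_k}$. Also $\mathbb E_PL_{-s}=1$, because $L_{-s}$ is itself a likelihood ratio. Applying Cauchy–Schwarz, and then Jensen's inequality under $P(\cdot\mid E)$, gives

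$$
P^s(E)=\mathbb E_P[\mathbf 1_EL_s]\;\mathbb E_P[L_{-s}]
\ge\Big(\mathbb E_P\big[\mathbf 1_Ee^{-s^2N_k/2}\big]\Big)^2
\ge P(E)^2e^{-s^2\mathbb E_P[N_k\mid E]}. \qquad ∎
$$

*Proof of Theorem 3.* Here the arms carry fixed labels $0,\dots,K-1$, since their ranking varies with the instance. Give arms $0,\dots,d-1$ the standard basis vectors of $\mathbb R^d$, and give any further arms the zero vector, as in [1]. The first $d$ means can then be chosen freely. The noise is standard Gaussian.

Let $c=\sqrt{3/h}$. In the instance $\nu_0$, arm $j<d$ has mean $c(d-j)$. For $1\le k<d$, obtain $\nu_k$ from $\nu_0$ by raising the mean of arm $k$ by $2ck$. In every $\nu_k$, including $\nu_0$, the unique best arm is $k$ and the top $d$ arms are $0,\dots,d-1$. Each other arm $j<d$ has gap $c(k+j)$. Recalling that $H_{1,\mathrm{lin}}$ counts the smallest gap twice, we get

$$
H_{1,\mathrm{lin}}(\nu_0)\le\frac{1+\pi^2/6}{c^2}\le h,
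\qquad
H_{1,\mathrm{lin}}(\nu_k)\le\frac1{c^2}\Big(\frac2{k^2}+\sum_{l>k}\frac1{l^2}\Big)\le\frac{3}{c^2k}=\frac hk\quad(k\ge1). \tag{5}
$$

So all these instances belong to $\mathcal E(h)$.

Let $P$ be the law under $\nu_0$ and let $E=\{i_{\mathrm{out}}=0\}$. If $P(E)<1/2$, then both claims hold with $\nu=\nu'=\nu_0$. Otherwise put $t_k=\mathbb E_P[N_k\mid E]$, so that $\sum_kt_k\le T$. For $1\le k<d$, the event $E$ is an error under $\nu_k$. Lemma 1 with $s=2ck$ therefore gives

$$
\operatorname{err}_\Pi(\nu_k)\ge\frac14\exp\Big(-\frac{12k^2t_k}{h}\Big). \tag{6}
$$

Taking $k=1$ and using $t_1\le T$ proves the first claim.

For the second claim, choose $k\in\{1,\dots,d-1\}$ minimising $kt_k$. Then

$$
T\ge\sum_{j=1}^{d-1}t_j\ge kt_k\sum_{j=1}^{d-1}\frac1j\ge kt_k\ln d.
$$

By (5), $k/h\le1/H_{1,\mathrm{lin}}(\nu_k)$. Hence

$$
\frac{12k^2t_k}{h}\le\frac{12T}{H_{1,\mathrm{lin}}(\nu_k)\ln d}\le\frac{18T}{H_{1,\mathrm{lin}}(\nu_k)\log_2d},
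$$

and (6) proves the second claim with $\nu'=\nu_k$. ∎
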